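# Static set-point feedback along controllable equilibria of control-affine systems, and an obstruction in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov based reach-and-avoid controllers presuppose a family of stabilizing feedback laws, one for each set-point. The existence of such a family is studied for smooth control-affine systems with $n$ states and $m<n$ inputs. The set-points lie in a connected set of equilibria at which the input matrix has full rank and the linearization is controllable. Suppose that smooth static feedback stabilizes one of them, locally exponentially, on a domain containing this set. If $n\ne3$, then every other one can be stabilized in the same way on the same domain. The feedback can be made smooth in a set-point parameter ranging over any ball in $\mathbb R^p$, provided that the set-points are embedded transversally to the input directions and $n\ge p+3$. For transversal set-points this inequality holds whenever $n\ge5$. For $n=3$ the first statement is false, even for continuous feedback. With one scalar virtual state, no condition on dimension or transversality is needed.

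## 1. Introduction

Hierarchical designs for reach-and-avoid problems let a virtual state move along a safe path, while a set-point controller keeps the plant close to it. In Lanza and Braun (2024) the path is generated online. The main requirement on the plant, their Assumption 3, is a family of global stabilizers and Lyapunov functions that depends regularly on the set-point. Reference governors start from a similar hypothesis (Garone et al., 2017; Nakano et al., 2026). Backstepping, forwarding and control Lyapunov functions, however, usually deliver a stabilizer for *one* equilibrium. It is therefore natural to ask how much more a whole family requires, and whether a virtual state achieves anything that smooth static feedback cannot.

Gain scheduling produces local families (Rugh and Shamma, 2000). Their domains can be enlarged by switching along a chain of equilibria (McConley et al., 2000), at the cost of continuity. Continuous static combinations of a global and a local controller need not exist in general (Prieur and Praly, 1999). Global families are available under additional structure, such as a control contraction metric (Manchester and Slotine, 2017). The closest result known to us is due to Blanchini and Miani (2000). For constrained *linear* systems they use convexity to turn a domain of attraction of the origin into one for other admissible set-points.

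In this paper we answer both questions for control-affine systems with $m<n$, along connected sets of equilibria with full-rank input matrix and controllable linearization. The starting point is one smooth stabilizer with Hurwitz linearization on a domain $\Omega$ containing these equilibria. No convexity of $\Omega$, contraction property or normal form is assumed.

- If $n\neq3$, each of these equilibria has a smooth static stabilizer on the same $\Omega$ (Theorem 4.1).
- For an embedded $p$-parameter family of set-points transversal to the input directions, the stabilizers can be chosen smoothly over any ball of parameters if $n\ge p+3$ or $n=2$ (Theorem 4.2).
- With one virtual state, smooth families exist in every dimension, over every compact family of set-points that can be contracted within these equilibria (Theorem 4.3).
- For $n=3$ and $m=1$, global stabilizability by static feedback can depend on the set-point (Theorem 5.1).

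The last obstruction is invisible to the local conditions of Brockett (1983), Coron (1990) and Kvalheim (2023), because all linearizations are controllable. That dynamic extension can help in local stabilization is known from Coron and Praly (1991).

The proofs rest on one notion, an *outward return*. This is a closed-loop orbit that leaves an arc of equilibria and meets it again farther along the arc. Without outward returns, the minimum of a Lyapunov function can be moved along the arc. They are impossible in the plane and removable in dimension at least four, but they can persist in dimension three.

Several classical ideas enter: the rearrangement of Morse functions (Milnor, 1965), logarithmic cutoffs as in local flexibility (Bär and Hanke, 2022), the patching of feedback laws (Artstein, 1983), and topological horseshoes (Kennedy and Yorke, 2001).

Section 2 formulates the problem. Section 3 constructs Lyapunov functions along arcs of equilibria. Section 4 derives the feedback laws and applies them to reach-and-avoid problems. Section 5 contains the counterexample, and Section 6 lists the remaining cases.

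**Notation.** Smooth means $C^\infty$. A smooth map on a non-open set is the restriction of a smooth map on a neighborhood. The differential $dV$ is a row vector, and $XV:=dV\,X$ for a vector field $X$. A function is proper if its sublevel sets are compact. Constants in $O(\cdot)$ are uniform in the compact parameters.

## 2. Problem formulation

We consider smooth systems

$$\dot x=F(x,u):=f(x)+G(x)u,\qquad z=h(x),\tag{1}$$

with $x\in\mathbb R^n$, $z\in\mathbb R^p$ and $u\in U$. Here $U\subset\mathbb R^m$ is open and convex, and $1\le m<n$. Where $G$ has rank $m$, set

$$u_e:=-(G^\top G)^{-1}G^\top f,\qquad A(x):=(\partial_xF)(x,u_e(x)).$$

The set of *controllable equilibria* is

$$\Gamma:=\{x \mid \operatorname{rank}G(x)=m,\ u_e(x)\in U,\ F(x,u_e(x))=0,\ (A(x),G(x))\text{ controllable}\}.$$

Locally, $\Gamma$ is the zero set of $f$ modulo $\operatorname{im}G$. The derivative of this map is $A$ modulo $\operatorname{im}G$, which is onto by controllability. Thus $\Gamma$ is a submanifold of dimension $m$, and

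$$T_x\Gamma=\{y\mid Ay\in\operatorname{im}G\},\qquad T_x\Gamma\not\subset\operatorname{im}G(x).\tag{2}$$

Indeed, an inclusion would be an equality, and $\operatorname{im}G$ would be a proper $A$-invariant subspace.

**Definition 1 (Stabilizer).** Let $\Omega\subset\mathbb R^n$ be open. A smooth map $k:\Omega\to U$ is a *stabilizer of $x_0\in\Omega$ on $\Omega$* if $x_0$ is a closed-loop equilibrium with Hurwitz Jacobian, and all solutions starting in $\Omega$ remain in $\Omega$ and converge to $x_0$. ◁

The domain can be $\mathbb R^n$, or a set that excludes obstacles and other unsafe states.

**Assumption 1.** The origin belongs to $\Gamma\cap\Omega$ and has a stabilizer $k$ on $\Omega$. ∘

**Definition 2 (Lyapunov family).** Let $Z$ be a compact subset of a manifold and let $x_e:Z\to\Gamma\cap\Omega$ be smooth. A *Lyapunov family* for $x_e$ consists of smooth maps $u_\zeta(x)\in U$ and $V_\zeta(x)\ge0$ on $Z\times\Omega$ with the following properties. The function $V$ is proper on $Z\times\Omega$. Each $V_\zeta$ vanishes exactly at $x_e(\zeta)$ and has a positive definite Hessian there. For some $c>0$,

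$$dV_\zeta(x)\,F(x,u_\zeta(x))\le-cV_\zeta(x)\qquad\forall(\zeta,x)\in Z\times\Omega.\tag{3}$$

◁

Each $u_\zeta$ is then a stabilizer of $x_e(\zeta)$ on $\Omega$. For $\Omega=\mathbb R^n$, compactness of $Z$ gives lower and upper $\mathcal K_\infty$-bounds on $V_\zeta$ in terms of $\|x-x_e(\zeta)\|$. This is Assumption 3 of Lanza and Braun (2024) for set-points in $Z$, with one equilibrium selected for each set-point.

**Problem 1.** Under Assumption 1,

1. decide whether the other points of the component of $\Gamma\cap\Omega$ through the origin have stabilizers on $\Omega$;
2. construct Lyapunov families; and
3. decide whether a virtual state is needed for these tasks.

## 3. Lyapunov functions along arcs of equilibria

Assumption 1 holds throughout this section. Let $X:=F(\cdot,k(\cdot))$, with flow $\Phi_t$. Fix $P_0\succ0$ with $P_0DX(0)+DX(0)^\top P_0\prec0$, and put $Q(x):=x^\top P_0x$.

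We call a smooth proper function $V:\Omega\to\mathbb R_{\ge0}$ *adapted* if $V=Q$ near the origin, and $V>0$ and $XV<0$ away from the origin. To obtain one, take a smooth proper strict Lyapunov function $V^0$ on $\Omega$ (Wilson, 1969) and set $V=\psi_1(Q)+\psi_2(V^0)$. Here $\psi_1,\psi_2$ are nondecreasing. The function $\psi_1$ is the identity near zero and becomes constant within the region where $XQ<0$. The function $\psi_2$ vanishes near zero, is unbounded, and satisfies $\psi_2'(V^0)>0$ wherever $\psi_1'(Q)=0$.

Fix an adapted $V$ and a small level set $\Sigma$ of $V$, which is an ellipsoid. Every nonconstant orbit crosses $\Sigma$ exactly once, transversally. Hence

$$\Phi_{T(x)}(x)=\pi(x)\in\Sigma$$

defines smooth maps $T$ and $\pi$ on $\Omega\setminus\{0\}$. They satisfy $XT=-1$, $\ker d\pi=\mathbb RX$, and $T(x)\to-\infty$ as $x\to0$.

**Definition 3 (Arcs and outward returns).** Let $\Theta$ be a compact manifold of dimension $q$, possibly with boundary. A *family of arcs* is a smooth family of embeddings $\gamma_\theta:[0,L]\to\Gamma\cap\Omega$, $\theta\in\Theta$, with $\gamma_\theta(0)=0$. It is *transversal* if $\gamma_\theta'(s)\notin\operatorname{im}G(\gamma_\theta(s))$ for all $\theta,s$. An *outward return* is a solution of

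$$\Phi_t(\gamma_\theta(s))=\gamma_\theta(s'),\qquad t>0,\quad0<s<s'\le L.\tag{4}$$

◁

Fix a family of arcs and a neighborhood $\mathcal N\subset\Omega$ of their union. Away from the origin, the field $X=G(k-u_e)$ is a nonzero element of $\operatorname{im}G$ along the arcs. For transversal arcs, $\pi\circ\gamma_\theta$ is therefore an immersion on $(0,L]$.

### 3.1 Removal of outward returns

**Lemma 3.1.** *Let the arcs be transversal. If $n=2$, there are no outward returns. If $n\ge q+4$, there is a stabilizer on $\Omega$ without outward returns that equals $k$ near the origin and outside $\mathcal N$.*

*Proof.* Let $n=2$. The immersion $\pi\circ\gamma_\theta$ into the circle $\Sigma$ lifts to a strictly monotone angle $\vartheta(s)$. We orient it to be increasing, with range $(\vartheta_-,\vartheta_+]$. Regard $T$ along the arc as a function of $\vartheta$, so that $T\to-\infty$ as $\vartheta\to\vartheta_-$.

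For an integer $j\ge1$, the difference $T(\vartheta+2\pi j)-T(\vartheta)$ is defined on an interval, possibly empty. It has no zero, because the arc is embedded. If $\vartheta_-$ is finite, it tends to $+\infty$ at $\vartheta_-$. If $\vartheta_-=-\infty$, a negative sign would make $T(\vartheta-2\pi ji)$ increase with $i$, which is impossible. So the difference is positive. Since $T$ decreases along orbits, (4) has no solution.

Now let $n\ge q+4$. Choose $s_1\in(0,L)$ such that $V(\gamma_\theta(s))<V(\gamma_\theta(s'))$ whenever $s\le s_1$ and $s<s'$. For any feedback that decreases $V$, both ends of an outward return lie in the compact set $C:=\{\gamma_\theta(s)\mid\theta\in\Theta,\ s_1\le s\le L\}$.

*Step 1.* Near $C$, consider $k_\varepsilon:=(1-\varepsilon)u_e+\varepsilon k$, with closed-loop field $X_\varepsilon$. Let $g_i$ be the columns of $G$. Since $X_0$ vanishes on $C$, there we have

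$$\operatorname{ad}^j_{X_0}g_i=(-1)^j(A+G\,Du_e)^jg_i.$$

For $j<n$ these vectors span $\mathbb R^n$. By compactness, so do the vectors $\operatorname{ad}^j_{X_\varepsilon}g_i$ for some $\varepsilon\in(0,1)$. On $C$ we have $X_\varepsilon=\varepsilon X$, so $X_\varepsilon V<0$ near $C$. Patching $k_\varepsilon$ and $k$ with a cutoff function preserves the decrease of $V$, because (1) is affine in $u$. We may thus assume that

$$\operatorname{span}\{\operatorname{ad}_X^jg_i(x)\mid j\ge0,\ 1\le i\le m\}=\mathbb R^n\qquad\forall x\in C.\tag{5}$$

*Step 2.* Consider perturbations $k+\delta k$, with $\delta k$ uniformly small and supported in a fixed compact neighborhood of $C$ in $\mathcal N\setminus\{0\}$. They are stabilizers and decrease $V$. Their outward returns have durations in a fixed interval $[t_0,t_1]$ with $t_0>0$.

The upper bound follows from the uniform decrease of $V$ on $\{\min_CV\le V\le\max_CV\}$. If the lower bound failed, there would be outward returns with $t\to0$ and $\delta k\to0$. Then $s'-s\to0$. Along a subsequence, $(\gamma_\theta(s')-\gamma_\theta(s))/t$ would converge to a value of $X$ tangent to an arc, contrary to transversality.

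*Step 3.* Put $E(\delta k;\theta,s,s',t):=\Phi^{k+\delta k}_t(\gamma_\theta(s))-\gamma_\theta(s')$. With $x=\gamma_\theta(s)\in C$, its derivative with respect to $\delta k$ at zero is

$$\delta k\mapsto D\Phi_t(x)\int_0^tD\Phi_\tau(x)^{-1}G(\Phi_\tau(x))\,\delta k(\Phi_\tau(x))\,d\tau.$$

The orbit segment is embedded. So $\delta k(\Phi_\tau(x))$ can be any smooth function supported in a short initial time interval. A covector annihilating all the resulting integrals annihilates $D\Phi_\tau(x)^{-1}g_i(\Phi_\tau(x))$ for small $\tau\ge0$. Differentiation at $\tau=0$ and (5) show that it is zero. The derivative is therefore onto.

The set $\Theta\times[s_1,L]^2\times[t_0,t_1]$ is compact. Hence there is a space of perturbations of finite dimension $N$ such that $E$ is a submersion for small $\delta k$, on a neighborhood of this set. Its zero set is empty or has dimension $N+q+3-n<N$. The projection of the zero set to the perturbation space has measure zero. Any sufficiently small $\delta k$ outside this projection has no outward return. □

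### 3.2 Monotone Lyapunov functions

**Lemma 3.2.** *Let the arcs be transversal and without outward returns. Then there is a smooth family of adapted functions $V_\theta$, equal to $Q$ on a common neighborhood of the origin and with $V_\theta-V$ uniformly bounded, such that*

$$\tfrac{d}{ds}V_\theta(\gamma_\theta(s))>0\qquad\forall\theta\in\Theta,\ s\in(0,L].\tag{6}$$

*Proof.* Fix $\theta$ and omit it. The absence of outward returns means that

$$\pi(\gamma(s))=\pi(\gamma(s')),\ s<s'\quad\Longrightarrow\quad T(\gamma(s))<T(\gamma(s')).\tag{7}$$

Fix $s_0\in(0,L]$ and put $y_0:=\pi(\gamma(s_0))$. We construct a smooth $b:\Sigma\to\mathbb R$ such that $\tau:=T-b\circ\pi$ has two properties: $\tau(\gamma(s))$ has the sign of $s-s_0$ for all $s\in(0,L]$, and it equals $s-s_0$ near $s_0$.

Let $y\ne y_0$. By (7), some constant $b$ lies strictly above the values $T(\gamma(s))$ with $\pi(\gamma(s))=y$ and $s\le s_0$, and strictly below those with $s\ge s_0$. The same constant works near $y$, because $\{s\mid T(\gamma(s))\ge b\}$ and $[s_0,L]$ are compact.

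Near $y_0$, use that $\pi\circ\gamma$ is an immersion to choose $b$ with

$$b(\pi(\gamma(s)))=T(\gamma(s))-(s-s_0)$$

for $s$ near $s_0$. By (7) and the same compactness argument, the signs for all other $s$ are correct over a neighborhood of $y_0$. The sign conditions are convex in $b$. A partition of unity on $\Sigma$, with only the last choice active near $y_0$, gives the required function.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,-1]$, $\psi=1$ on $[1,\infty)$ and $\psi'(0)>0$. For small $\varepsilon$, the function $W:=\psi(\tau/\varepsilon)$ vanishes near the origin and satisfies

$$XW\le0,\qquad(W\circ\gamma)'\ge0,\qquad(W\circ\gamma)'(s_0)>0.$$

The function $V\circ\gamma$ already has positive derivative on an interval $(0,s_1]$. Finitely many functions $W_j$ give $\sum_j(W_j\circ\gamma)'>0$ on $[s_1,L]$. Then $V+M\sum_jW_j$ is adapted and satisfies (6) for large $M$. It also satisfies (6) for nearby $\theta$. A partition of unity on $\Theta$ completes the proof. □

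### 3.3 Moving the minimum

Choose smooth matrices $P\succ0$ and $K$ on $\Gamma$ such that

$$PH+H^\top P\prec0,\qquad H:=A+GK,\qquad P=P_0\text{ near }0.\tag{8}$$

Such matrices exist locally by controllability. They can be patched because the inequality is convex in $(P^{-1},KP^{-1})$.

Extend the arcs slightly beyond their ends. Points near an arc have unique coordinates

$$x=\gamma_\theta(\sigma)+w,\qquad\gamma_\theta'(\sigma)^\top Pw=0,$$

which are smooth in $(\theta,x)$. Matrices and $u_e$ are evaluated at $\gamma_\theta(\sigma)$ unless indicated otherwise, and primes denote derivatives along the arc. Put

$$D:=w^\top Pw,\qquad\kappa:=\gamma'^\top P\gamma'.$$

A *tube* is a set $\{-r<\sigma<L+r,\ D<\rho^2\}$ with small $r,\rho>0$. We take all tubes inside a compact subset of $\mathcal N$. A function $W$ is *decreasable* at $x$ if $dW(x)F(x,u)<0$ for some $u\in U$.

**Lemma 3.3.** *There are a tube and constants $\lambda_0,c>0$ with the following property. Let $x$ be in the tube, $\lambda\in\mathbb R$ and $y:=w+\lambda\gamma'$. If $y\ne0$, some $u\in U$ satisfies*

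$$(dD+2\kappa\lambda\,d\sigma)F(x,u)<0.$$

*For $|\lambda|\le\lambda_0$, the input*

$$u=u_e+Ky-\lambda u_e'\tag{9}$$

*lies in $U$ and makes the left-hand side at most $-c\|y\|^2$.*

*Proof.* By $P$-orthogonality, $\|w\|+|\lambda|=O(\|y\|)$. Moreover, $dD=2w^\top P+O(\|w\|^2)$ and $\kappa\,d\sigma=\gamma'^\top P+O(\|w\|)$. Thus

$$dD+2\kappa\lambda\,d\sigma=2y^\top P+O(\|w\|\|y\|).$$

For small $\lambda_0$ and $\rho$, the input (9) lies in $U$. Differentiating the equilibrium equation gives $A\gamma'=-Gu_e'$. So (9) yields $F(x,u)=Hy+O(\|w\|\|y\|)$. The claim for $|\lambda|\le\lambda_0$ follows from (8) if $\rho$ is small.

If $\pm\lambda>\lambda_0$, use the input belonging to $\pm\lambda_0$. Then $F(x,u)=\pm\lambda_0H\gamma'+O(\rho)$, and the covector divided by $2|\lambda|$ is $\pm\gamma'^\top P+O(\rho)$, uniformly in $\lambda$. Their product is negative for small $\rho$. □

Consequently, every function of $(\sigma,D)$ with positive derivative in $D$ is decreasable in this tube, except at its critical points. The next lemma brings $V_\theta$ into this form.

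**Lemma 3.4.** *Let $V_\theta$ have the properties in the conclusion of Lemma 3.2, and put $\varphi_\theta:=V_\theta\circ\gamma_\theta$. Assume that*

*(a) the arcs are transversal, or*

*(b) a column $g$ of $G$ satisfies $dV_\theta\,g>0$ and $\gamma_\theta'^\top Pg>0$ at $\gamma_\theta(s)$, for all $\theta$ and $0<s\le L$.*

*Then $V_\theta$ can be changed in a compact subset of $\mathcal N$ into a smooth family $W_\theta$ that is positive and decreasable away from the origin, and equals $\varphi_\theta(\sigma)+D$ on a tube.*

*Proof.* We omit $\theta$ and write $\hat V:=\varphi(\sigma)+D$. Note that $\hat V=V$ on the arc.

*Step 1.* Near the origin,

$$V-\hat V=2\gamma(\sigma)^\top P_0w=2\big(\gamma(\sigma)-\sigma\gamma'(\sigma)\big)^\top P_0w=O(\|x\|^3).$$

Replace $V$ by $V+\chi(x/\varepsilon)(\hat V-V)$, where $0\le\chi\le1$ has compact support and equals one near zero. This changes $V$ and $XV$ by $O(\|x\|^3)$, uniformly in $\varepsilon$. Positivity and decrease persist for small $\varepsilon$. On the arc, the values are unchanged and the new differential is a convex combination of $dV$ and $d\hat V=\varphi'\gamma'^\top P/\kappa$. So (b) persists as well. We may therefore assume that $V=\hat V$ near $\gamma([-2s_0,2s_0])$ for some $s_0>0$.

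*Step 2.* For $0<s\le L+r$ with $r$ small, let $\omega_0(s)$ and $\omega_1(s)$ be the differentials of $V$ and $\hat V$ at $\gamma(s)$. We join them by a smooth family $\omega_\mu$, $0\le\mu\le1$, with

$$\omega_\mu\gamma'=\varphi',\qquad\omega_\mu G\ne0,\qquad\omega_\mu(s)=\omega_0(s)\text{ for }s\le s_0.\tag{10}$$

In case (b), linear interpolation does this.

In case (a), put $\beta_j:=\omega_jG$ for $j=0,1$. Then $\beta_0\ne0$, since $XV<0$ and $X\in\operatorname{im}G$ on the arc. Also $\beta_1\ne0$, since

$$\gamma'^\top PG(K\gamma'-u_e')=\gamma'^\top PH\gamma'<0.$$

Choose a smooth function $l$ with $l(s)=s$ for $s\le s_0$ and $l(s)\in[s_0,2s_0]$ otherwise. Sliding the argument from $s$ to $l(s)$ deforms both $\beta_0$ and $\beta_1$ into $\beta_0\circ l=\beta_1\circ l$. This gives a smooth homotopy $\beta_\mu$ through nonzero row vectors, stationary for $s\le s_0$. By transversality there is a smooth matrix $E$ with $EG=I$ and $E\gamma'=0$. Then

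$$\omega_\mu:=(1-\mu)\omega_0+\mu\omega_1+\big(\beta_\mu-(1-\mu)\beta_0-\mu\beta_1\big)E$$

satisfies (10).

*Step 3.* The remainder $R:=\hat V-V-(\omega_1-\omega_0)w$ vanishes on the arc together with its differential. Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=1$ on $(-\infty,L+r/2]$ and $\chi_1=0$ near $L+r$. Let $\chi_2=0$ on $(-\infty,0]$ and $\chi_2=1$ on $[1,\infty)$. On the part $\sigma>0$ of the tube, define

$$\mu(x):=\chi_1(\sigma)\chi_2\big(\varepsilon\log(\rho^2/D)\big),\qquad W:=V+(\omega_{\mu(x)}-\omega_0)w+\mu(x)R.$$

Set $W:=V$ elsewhere. Both corrections vanish for $\sigma\le s_0$, so $W$ is smooth. It equals $\hat V$ on a smaller tube.

We have $\|d\mu\|=O(1+\varepsilon/\|w\|)$, $dw=I-\gamma'd\sigma$ and $(\omega_\mu-\omega_0)\gamma'=0$. On the support of the corrections it follows that

$$W=V+O(\rho),\qquad dW=\omega_{\mu(x)}+O(\varepsilon+\rho).$$

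By (10) and compactness, $W$ is positive there and $\|dW(x)G(x)\|\ge c_1>0$, for all small $\varepsilon,\rho$. For a fixed small $\delta>0$, the input $u=u_e-\delta(dW(x)G(x))^\top$ lies in $U$ and gives $dW\,F\le O(\rho)-\delta c_1^2$. This is negative for small $\rho$. All choices are uniform in $\theta$. □

**Proposition 3.1.** *Under the hypotheses of Lemma 3.4, the set-points $\gamma_\theta(a)$, $(\theta,a)\in\Theta\times[0,L]$, have a Lyapunov family whose feedback laws equal $k$ outside $\mathcal N$.*

*Proof.* Take a tube on which Lemmas 3.3 and 3.4 apply, with $\varphi_\theta'<0$ on $(-r,0)$ and $\varphi_\theta'>0$ on $(0,L+r)$. Let $b$ be a smooth bump function supported in $(-r,L+r)$, equal to one near $[0,L]$ and monotone on either side. Let $\chi$ be smooth and nonincreasing, equal to one near $0$ and to zero on $[1/2,\infty)$. Fix $M>(L+r)^2$ and define

$$V_{\theta,a}:=W_\theta+M-\chi(D/\rho^2)\,b(\sigma)\big(\varphi_\theta(\sigma)+M-(\sigma-a)^2\big).\tag{11}$$

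The last term is extended by zero outside the tube.

In the tube, $V_{\theta,a}=\Psi(\sigma,D)$ with $\partial_D\Psi\ge1$, and

$$\Psi(s,0)=(1-b)(\varphi+M)+b\,(s-a)^2,$$

$$\partial_s\Psi(s,0)=(1-b)\varphi'+2b\,(s-a)-b'\big(\varphi+M-(s-a)^2\big).$$

The derivative has the sign of $s-a$. This is clear where $b=1$. To the left all three terms are nonpositive, to the right all are nonnegative, and the first two do not vanish together there.

Thus $V_{\theta,a}$ vanishes only at $\gamma_\theta(a)$, and near this point it equals $(\sigma-a)^2+D$. In the tube,

$$dV_{\theta,a}=\partial_D\Psi\,(dD+2\kappa\lambda\,d\sigma),\qquad\lambda:=\frac{\partial_s\Psi}{2\kappa\,\partial_D\Psi}.$$

By Lemma 3.3 inside the tube and Lemma 3.4 outside, $V_{\theta,a}$ is decreasable at every $x\ne\gamma_\theta(a)$.

We now have three kinds of local feedback laws:

- Near $\gamma_\theta(a)$, formula (9) with $\lambda=(\sigma-a)/\kappa$ is smooth and gives $\dot V_{\theta,a}\le-cV_{\theta,a}$, with a uniform $c>0$.
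- Outside a compact subset of $\mathcal N$, the feedback $k$ decreases $V_{\theta,a}=V_\theta+M$.
- Near any other triple $(\theta,a,x)$, a constant input gives strict decrease.

Combine them by a partition of unity in $(\theta,a,x)$, using only the first near the set-points and only the second outside $\mathcal N$. Since $U$ is convex and (1) is affine, the result takes values in $U$ and preserves strict decrease.

The family (11) is jointly proper, because it differs from $V$ by a bounded amount. By compactness of its level sets, $\dot V_{\theta,a}\le-\alpha(V_{\theta,a})$ for a smooth $\alpha$ with $0<\alpha(v)\le cv$ for $v>0$, and $\alpha(v)=cv$ near zero. Let $\varr$ denote the solution of $\varr'=c\varr/\alpha$ with $\varr(v)=v$ near zero. Then $\varr(v)\ge v$, and $\varr\circ V_{\theta,a}$ satisfies Definition 2. □

## 4. Set-point feedback laws

### 4.1 Static designs

**Theorem 4.1.** *Let Assumption 1 hold and let $n\ne3$. Then every point $x_1$ in the component of $\Gamma\cap\Omega$ through the origin has a stabilizer on $\Omega$. It can be chosen equal to $k$ outside any given neighborhood $\mathcal N\subset\Omega$ of a path in $\Gamma\cap\Omega$ from $0$ to $x_1$.*

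*Proof.* Suppose first that $x_1$ is the end of a transversal arc in $\mathcal N$ that starts at the origin. Then the claim follows from Lemmas 3.1 and 3.2 and Proposition 3.1, with $q=0$. The resulting feedback is again a stabilizer on $\Omega$, so this step can be repeated from $x_1$.

It remains to join $0$ and $x_1$ by finitely many transversal arcs, where we may take $\mathcal N$ open. Let $x\in\Gamma\cap\mathcal N$. By (2), a chart of $\Gamma$ contains a short transversal segment from $x$ to some point $x'$. The segments from $x'$ to all points near $x$ are transversal too. So the classes of points joined by finite chains of transversal arcs are open. They are therefore the components of $\Gamma\cap\mathcal N$. □

**Theorem 4.2.** *Let Assumption 1 hold. Let $x_e:\mathbb R^p\to\Gamma\cap\Omega$ be a smooth embedding with $x_e(0)=0$ and*

$$\operatorname{im}Dx_e(\zeta)\cap\operatorname{im}G(x_e(\zeta))=\{0\}\qquad\forall\zeta\in\mathbb R^p.\tag{12}$$

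*Suppose that $n\ge p+3$ or $n=2$. Then $x_e$ has a Lyapunov family over every closed ball, with feedback laws equal to $k$ outside a compact subset of $\Omega$. The inequality $n\ge p+3$ holds whenever $n\ge5$.*

*Proof.* It suffices to consider $Z=\{\|\zeta\|\le R\}$. Choose $\zeta_0$ with $\|\zeta_0\|=R+1$. By Theorem 4.1, $x_e(\zeta_0)$ has a stabilizer on $\Omega$ that equals $k$ outside a compact set.

Take this point as the origin of the arcs

$$\gamma_\theta(s):=x_e(\zeta_0+s\theta),\qquad\|\theta\|=1,\quad0\le s\le2R+1.$$

They are transversal and $q=p-1$, so Lemmas 3.1 and 3.2 and Proposition 3.1 apply. Substitute $a=\|\zeta-\zeta_0\|$ and $\theta=(\zeta-\zeta_0)/a$, which are smooth on $Z$.

Finally, $p\le\dim\Gamma=m$, and (12) gives $p+m\le n$. Hence $n-p\ge n/2$, so $n-p\ge3$ if $n\ge5$. □

**Remark 4.1.** Condition (12) always holds for $m=1$, by (2). It also holds if $h(x_e(\zeta))=\zeta$ and $Dh\,G=0$ at the set-points, as for position outputs and force inputs. ⋄

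### 4.2 Design with one virtual state

**Theorem 4.3.** *Let Assumption 1 hold. Let $Z$ be a compact manifold, possibly with boundary. Let $x_e:Z\to\Gamma\cap\Omega$ be smooth and homotopic in $\Gamma\cap\Omega$ to the constant map $0$. Then the augmented system*

$$\dot x=F(x,u),\qquad\dot\eta=v,\qquad\eta,v\in\mathbb R,$$

*has a Lyapunov family on $\Omega\times\mathbb R$ for the set-points $(x_e(\zeta),0)$.*

*Proof.* The feedback $(k(x),-\eta)$ is a stabilizer of the origin, with adapted function $V(x)+\eta^2$. Choose a smooth homotopy $c_\zeta(s)$, $0\le s\le1$, from $0$ to $x_e(\zeta)$ that is stationary near both ends. The curves

$$\gamma_\zeta(s):=(c_\zeta(s),Ms)$$

form a family of arcs of controllable equilibria. Along them, the adapted function has derivative $(V\circ c_\zeta)'(s)+2M^2s$. This is positive on $(0,1]$ for large $M$.

In (8), use the matrices $\operatorname{diag}(P,1)$ and $\operatorname{diag}(K,-1)$. For the input direction belonging to $v$, the two quantities in Lemma 3.4(b) are $2Ms$ and $M$. So Proposition 3.1 applies. Set $a=1$ and shift $\eta$ by $M$. □

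### 4.3 Reach-and-avoid control

Let $Z\subset\mathbb R^p$ be a closed ball around $0$, and let $h(x_e(\zeta))=\zeta$. Take a Lyapunov family from Theorem 4.2 or Theorem 4.3. In the second case, $x$ below includes $\eta$.

Let $\mathcal O\subset\mathbb R^p$ be a closed unsafe set. Let $\xi:\mathbb R_{\ge0}\to Z\setminus\mathcal O$ be a Lipschitz path that is eventually zero. Choose a Lipschitz function $d$, positive on the path, such that $V_\zeta(x)\le d(\zeta)$ implies $h(x)\notin\mathcal O$ for all $\zeta$ on the path. A small constant will do.

For $\ell>0$, the time scaling of Lanza and Braun (2024) gives

$$\dot x=F(x,u_{\xi(\tau)}(x)),\qquad\dot\tau=\ell\max\{0,\,d(\xi(\tau))-V_{\xi(\tau)}(x)\}.\tag{13}$$

Only the current point of the path is used, so the path may be generated online.

**Corollary 4.1.** *Every solution of (13) with $x(0)\in\Omega$ and $\tau(0)=0$ is forward complete. Its component $x$ stays in a compact subset of $\Omega$ and converges to $x_e(0)$. If $V_{\xi(0)}(x(0))\le d(\xi(0))$, then $h(x(t))\notin\mathcal O$ for all $t\ge0$.*

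*Proof.* Whenever $V-d>0$ along a solution, $\tau$ is constant and $V$ decreases. Thus $\max\{0,V-d\}$ is nonincreasing. This proves avoidance and, by properness, compactness and completeness.

By (3), $\dot V\le-cV+C\dot\tau$ almost everywhere, for some $C$. If $\tau$ were bounded, then $\dot\tau$ would be integrable and $V\to0$. But then $\dot\tau$ would eventually be bounded away from zero, a contradiction. So $\xi(\tau(t))=0$ for large $t$, and (3) gives convergence. □

## 5. An obstruction in dimension three

**Theorem 5.1.** *There is a smooth system (1) with $n=3$, $m=1$ and $U=\mathbb R$ that has the following properties.*

1. *The set $\Gamma$ is the $x_1$-axis, and the system is linear near it.*
2. *The feedback $k=0$ is a stabilizer of the origin on $\mathbb R^3$.*
3. *For all sufficiently large $s_*$, no continuous static feedback makes $(s_*,0,0)$ globally asymptotically stable.*

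*Proof.* Let $Y(x):=(x_2,\,x_3,\,-x_1-3x_2-3x_3)$, a Hurwitz linear field. We write $\Gamma$ for the $x_1$-axis.

*Step 1: a drift with an outward return.* Near $(1,0,0)$, take flow-box coordinates $(y,t)\in\mathbb R^2\times\mathbb R$. In them $Y=\partial_t$, the plane $x_3=0$ is $t=0$, and $y=(x_1,x_2)$ on this plane.

Deform the planar curve $c_0(s)=(s,0)$ through immersed curves $c_\mu$, $0\le\mu\le1$, by pushing one part of it across another. Do this over a short compact interval $J$ around $s=1$, inside the flow box, so that all double points have both parameters in $J$. We can arrange that $c_1$ has a transverse double point $c_1(s_1)=c_1(s_2)$, with $0<s_1<s_2$, through which no third branch passes.

Choose a small smooth function $\tau$, supported near $J$ and strictly increasing on $J$. The curves $(c_0,\mu\tau)$, followed by the curves $(c_\mu,\tau)$, form an isotopy of embedded space curves. With $\nu_\mu$ the unit normal of $c_\mu$, and $\nu_0=(0,1)$, extend the second part of the isotopy by

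$$(y,t)\mapsto\big(c_\mu(y_1)+y_2\nu_\mu(y_1),\ t+\tau(y_1)\big).$$

Extend the first part in the same way. These maps embed a thin tube around $\Gamma$, preserve $\partial_t$, and are the identity near the ends of the flow box.

By isotopy extension (Hirsch, 1976, Ch. 8), a compactly supported diffeomorphism $\phi$ of $\mathbb R^3$ agrees with the final map near $\Gamma$. Put $f:=\phi^*Y$. This field is conjugate to $Y$, and it equals $Y$ near $\Gamma$ and outside a compact set.

Since $\tau(s_1)<\tau(s_2)$, the field $f$ has an orbit segment from $(s_1,0,0)$ to $(s_2,0,0)$ that does not otherwise meet $\Gamma$. Let $\Pi=(\Pi_1,\Pi_2)$ be the transition map of the plane $x_3=0$ along this segment. Transversality of the double point gives $\partial_{x_1}\Pi_2(s_1,0)\ne0$.

*Step 2: the plant.* Choose the following constants, in this order.

- Take $a,b,\varepsilon>0$ with $a<s_1-\varepsilon$, $s_1+\varepsilon<s_2-2\varepsilon$ and $s_2+\varepsilon<b$.
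- Take $w_1>0$ such that $f=Y$ and $f_3\le-a/2$ near $[a,b]\times[-w_1,w_1]^2$.
- Take $l\in(0,\varepsilon]$ and $w_0>0$ such that $\Pi$ maps $[s_1-l,s_1+l]\times\{0\}$ into $\{|x_1-s_2|<\varepsilon,\ |x_2|<w_1/2\}$, with one end in $\{x_2<-w_0\}$ and the other in $\{x_2>w_0\}$. For small $l$, the corresponding orbit segments avoid $\Gamma$ except at their ends.

For $\delta>0$ define

$$\begin{aligned}
\mathcal S&:=\{|x_2|\le\delta,\ |x_3|\le\delta/2\},\\
\mathcal B&:=[a,b]\times[-w_1,w_1]\times[-\delta,\delta],\\
\mathcal I&:=\{|x_1-s_2|\le\varepsilon,\ |x_2|\le w_1/2,\ x_3=\delta\},\\
\mathcal E&:=\{|x_1-s_1|\le l,\ |x_2|\le2\delta,\ x_3=-\delta\}.
\end{aligned}$$

For small $\delta$, the flow of $f$ carries $\mathcal E$ continuously into $\mathcal I$. It sends one of the edges $x_1=s_1\pm l$ into $\{x_2<-w_0\}$ and the other into $\{x_2>w_0\}$. These orbit segments avoid $\mathcal S$. Indeed, $x_3$ is strictly decreasing near their ends, and their middle parts keep a distance from $\Gamma$ that is independent of $\delta$.

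We also take $\delta$ so small that $f=Y$ near $\mathcal S$ and

$$2\delta<w_0,\qquad4\delta\le a,\qquad4\delta w_1<a\varepsilon.$$

Let $\chi(x_2,x_3)$ be smooth, supported in $\mathcal S$ and equal to one near $\Gamma$. The plant is

$$\dot x=f(x)+\chi(x_2,x_3)\,(0,0,1)^\top u.\tag{14}$$

It has properties 1 and 2.

For any input, a solution spends at most $4\delta/a$ consecutive time units in $\mathcal B\setminus\mathcal S$. During such a time interval,

$$x_1\text{ changes by less than }\varepsilon,\qquad x_2\text{ changes by at most }\delta.\tag{15}$$

*Step 3: a forced sign.* Let $s_*>b$, and suppose that a continuous feedback makes $x_*:=(s_*,0,0)$ globally asymptotically stable. Then there is a smooth proper strict Lyapunov function (Kurzweil, 1956). By approximating the feedback while preserving strict decrease, we may assume that it is smooth away from $x_*$.

On $\Gamma$ the closed-loop field is $(0,0,\beta(x_1))$, with $\beta(s)\ne0$ for $s\ne s_*$. On a small sphere around $x_*$, the field is linearly homotopic to $(x_2,x_3,\beta(x_1))$ through fields without zeros. Its index is therefore

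$$\tfrac12\big(\operatorname{sgn}\beta(s_*+1)-\operatorname{sgn}\beta(s_*-1)\big).$$

An asymptotically stable equilibrium in $\mathbb R^n$ has index $(-1)^n$ (Krasnosel'skii and Zabreiko, 1984, Sec. 52). Hence

$$\beta>0\quad\text{on }[a,b].\tag{16}$$

*Step 4: stretching.* Call a path in $\mathcal I$ a *traverse* if it joins $\{x_2<-w_0\}$ and $\{x_2>w_0\}$. We show that every traverse $c:[0,1]\to\mathcal I$ has a subpath that the closed-loop flow carries to a traverse. Orient $c$ so that it starts in $\{x_2<-w_0\}$.

Follow a solution from a point of $\mathcal I$ with $x_2\le0$ until it first meets one of the planes

$$\{x_2=0\},\qquad\{x_1=a\},\qquad\{x_3=-\delta\}.$$

Up to that time it stays in $\mathcal B$: the coordinate $x_1$ decreases, $\dot x_3<0$ on the top face, and $x_2>-w_1$ by (15). The time is finite because $x_*\notin\mathcal B$.

Call $\lambda\in[0,1]$ *good* if the solution from $c(\lambda)$ meets $\{x_3=-\delta\}$ strictly before the other two planes. Goodness is an open condition, and the exit point depends continuously on good parameters. By (15), $\lambda=0$ is good and exits with $x_1>s_1+l$. The parameter $\lambda=1$ is not good. Let $\lambda_*$ be the smallest parameter that is not good.

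The solution from $c(\lambda_*)$ starts with $x_2\le0$. We claim that it cannot stop on $\{x_2=0\}$. At such a point we would have $x_3=\dot x_2\ge0$.

- If $x_3>0$, the crossing is transversal. Solutions for nearby parameters then also reach $x_2=0$ before $x_3=-\delta$. This contradicts the goodness of all $\lambda<\lambda_*$.
- If $x_3=0$, the point lies on $\Gamma$ and is reached at a positive time. By (16), $\ddot x_2>0$ there, so $x_2$ has a strict local minimum. This contradicts $x_2<0$ at earlier times.

So this solution stops on $\{x_1=a\}$. Since $x_1$ decreases along good solutions, those with $\lambda$ slightly below $\lambda_*$ exit with $x_1<s_1-l$.

Consequently, on some closed subinterval of $[0,\lambda_*)$, the exit value of $x_1$ runs from $s_1+l$ to $s_1-l$ and stays between these values. By (15), the corresponding solutions have met $\mathcal S$ and exit with $|x_2|\le2\delta$. Their exit points form a path in $\mathcal E$ joining its two edges. From there the input has no effect until $\mathcal I$ is reached, and Step 2 yields a traverse.

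Iteration gives nested nonempty compact parameter intervals. A point in their intersection defines a solution that returns to $\mathcal I$ infinitely often, with return times bounded below. This solution does not converge to $x_*$, a contradiction. □

**Remark 5.1.** By Theorem 4.3, every equilibrium of (14) is globally stabilizable with one virtual state. For this plant, smooth dynamic designs are thus strictly more powerful than continuous static ones. ⋄

**Remark 5.2.** Controllability cannot be weakened to stabilizability in Theorem 4.1. Append equations $\dot x_i=-x_i$, $4\le i\le n$, to (14). The subspace on which the new states vanish is invariant, so property 3 persists for every $n\ge3$. ⋄

## 6. Conclusions and outlook

For underactuated control-affine systems with $n\ne3$, the domains on which a stabilizer exists do not change along controllable equilibria that are connected within the domain. Under the hypotheses of Theorem 4.2 or Theorem 4.3, a single stabilizer supplies the Lyapunov family needed in hierarchical reach-and-avoid designs. In dimension three, an outward return can make static feedback insufficient.

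Two low-dimensional cases remain open: Theorem 4.1 for $(n,m)=(3,2)$, and Theorem 4.2 for $(n,m,p)=(4,2,2)$. The first also leaves Theorem 4.2 open for $(n,m,p)=(3,2,1)$. The results are existence statements and give no estimates of gains or travel times. They do not cover uncontrollable linearizations, such as that of a unicycle at rest.
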